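\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[left=26mm,right=26mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

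\begin{document}

\title[Boundary control systems without positivity]{Well-posedness of boundary control systems without positivity and application to ISS for coupled heat and Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider boundary control systems on Banach spaces with the boundary condition $Gz=\Gamma z+Ku$, where the feedback $\Gamma$ is unbounded. We assume a Dini condition: the product of the short-time input and output norms of the open loop is summable over dyadic time scales. We prove that the transfer function then has a norm limit $\Gamma_\infty$ at $+\infty$, and that the closed loop is governed by a $C_0$-semigroup whenever $I-\Gamma_\infty$ is invertible. This extends the case $p>1$ of a theorem of El Gantouh, Zheng and Zhu to systems without positivity and to reflexive spaces. On Hilbert spaces it gives a resolvent criterion that can apply when the control and observation operators have no common admissibility exponent. Examples show that the summability requirement is sharp. The case $p=1$ of the earlier theorem is false as stated. We show that its order-free version holds for a given boundary space exactly when that space has no complemented copy of $\ell^1$. The results are applied to the input-to-state stability of boundary-coupled heat and Schr\"odinger equations on a cube.
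\end{abstract}
\maketitle

\section{Introduction}

Since the work of Fattorini \cite{Fat}, partial differential equations with boundary inputs have been studied as evolution equations subject to an abstract boundary condition. If the boundary data also depend on the state, as they do under feedback or coupling, the problem takes the form
\begin{equation}\label{sys}
\begin{cases}
\dot z(t)=\tilde Az(t), & t>0,\quad z(0)=z_0,\\
Gz(t)=\Gamma z(t)+Ku(t), & t>0.
\end{cases}
\end{equation}
The state, the boundary values and the input lie in Banach spaces $X$, $V$ and $U$. One assumes that $A:=\tilde A|_{\ker G}$ generates a $C_0$-semigroup $T$, and asks whether \eqref{sys} has a unique solution that depends continuously on $z_0$ and $u$. This question precedes any analysis of input-to-state stability (ISS). We write $D_\lambda$ for the solution operator of the elliptic problem $\tilde Aw=\lambda w$, $Gw=a$, and $B$ for the associated control operator, and we put $C:=\Gamma|_{D(A)}$.

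The standard tool for unbounded $\Gamma$ is the Weiss--Staffans feedback theorem \cite{WF,Sta,ABE14,HMR}. It requires that
\begin{itemize}
\item[(a)] $B$ and $C$ be $L^p$-admissible with the same exponent $p$;
\item[(b)] the input/output map $\calF$ be bounded on $L^p$; and
\item[(c)] $I-\calF$ be invertible on some time interval.
\end{itemize}
Conditions (b) and (c) are usually obtained from additional structure. For analytic semigroups they follow from conditions on fractional powers \cite{ABE17}. On Hilbert spaces, if (a) holds with $p=2$, then (b) amounts to boundedness of the transfer function on a half-plane \cite{CW}, and sufficient conditions in terms of the degrees of unboundedness of $B$ and $C$ are classical; see the survey \cite{TW}. For positive systems, spectral criteria are given in \cite{BE,EZZL,EM}. Recent results on perturbations with only one unbounded factor can be found in \cite{PS,APS}.

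Our starting point is the theorem of El Gantouh, Zheng and Zhu \cite[Thm.~2.1]{EZZ}. They assume that $X$ and $V$ are Banach lattices, that $T$, $D_\lambda$ and $\Gamma$ are positive, that $C$ is $L^p$-admissible for some $p\in[1,\infty)$, that $\Gamma D_\lambda\to0$ weakly as $\lambda\to+\infty$, and that
\begin{equation}\label{Fav}
\sup_{\lambda\ge\lambda_0}\|\lambda D_\lambda a\|_X<\infty\qquad\text{for some }\lambda_0>\omega_0(T)\text{ and all }a\in V.
\end{equation}
They conclude that \eqref{sys} is well-posed for $L^q$-inputs with $q\ge p$. As they point out, \eqref{Fav} excludes every reflexive state space.

We replace positivity, admissibility and \eqref{Fav} by a single Dini condition on $B$ and $C$ (Assumption~\ref{A2}). Our main result, Theorem~\ref{T1}, shows that under this condition $\Gamma D_\lambda$ converges in norm to an operator $\Gamma_\infty$, and that the closed loop is governed by a $C_0$-semigroup if $I-\Gamma_\infty$ is invertible. It also gives ranges of $q$ for which $L^q$-inputs are allowed. The Dini condition holds in each of the following cases.
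\begin{itemize}
\item $B$ is $L^r$-admissible and $C$ is $L^s$-admissible with $r<s$. For $r=1$ this contains the theorem of \cite{EZZ} with $p>1$.
\item $X$ and $V$ are Hilbert spaces, and on a right half-plane $\|D_\lambda\|=O((\re\lambda)^{-\theta})$ and $\|CR(\lambda,A)\|=O((\re\lambda)^{-\sigma})$ with $\theta+\sigma>1$. Here (a) may fail for every $p$.
\end{itemize}
Theorem~\ref{T3} treats the endpoint at which \eqref{Fav} holds and $C$ is only $L^1$-admissible, and covers every $V$ without a complemented copy of $\ell^1$. Theorem~\ref{T4} shows that this restriction on $V$ and the Dini condition are both sharp. In particular, \cite[Thm.~2.1]{EZZ} does not hold for $p=1$.

Several ingredients are borrowed. The dyadic splitting of a causal operator is the device behind the Christ--Kiselev lemma \cite{CK}. Yosida approximations of $\Gamma$ are used as in \cite{EZZ}. The Plancherel estimate in the Hilbert case follows Zwart \cite{Zw}. Preu{\ss}ler and Schwenninger \cite{PS} used the absence of complemented copies of $\ell^1$ to improve $L^1$-admissibility; we apply the same idea to the boundary space. To dispense with (a), we close the feedback loop in a Morrey-type space adapted to $C$ instead of in $L^p$.

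Section~\ref{S2} states the results. Section~\ref{S3} collects facts on mild solutions, and Section~\ref{S4} contains the proofs of the well-posedness results. Section~\ref{S5} treats coupled heat and Schr\"odinger equations, and Section~\ref{S6} concludes. The examples of Theorem~\ref{T4} are constructed in Appendix~\ref{App}.

\medskip
\textbf{Notation.} We write $\calL(E,F)$ for the bounded operators between Banach spaces, $E'$ for the dual of $E$, $R(\lambda,A):=(\lambda-A)^{-1}$, and $\omega_0(T)$ for the growth bound. The extensions of $A$ and $T$ to the extrapolation space $X_{-1}$ are $A_{-1}$ and $T_{-1}$; see \cite[Sect.~II.5]{EN}. The exponent conjugate to $p$ is $p'$. A step function is a finite sum of functions $\one_Ea$ with $E$ an interval. We set
\[
\ell_k:=2^{-k},\qquad (Jf)(t):=\int_0^tf(s)\dd s,\qquad M:=\sup_{0\le t\le1}\|T(t)\|.
\]
Limits as $\lambda\to+\infty$ are taken along the real axis. Scalars are real or complex, except in Corollary~\ref{C2}, Theorem~\ref{T4}(b),(c) and Section~\ref{S5}, where they are complex.

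\section{Main results}\label{S2}

The following assumption is in force throughout.

\begin{assumption}\label{A1}
The space $Z:=D(\tilde A)$ is a Banach space continuously embedded in $X$, $V\ne\{0\}$, $\tilde A\in\calL(Z,X)$, $G,\Gamma\in\calL(Z,V)$ and $K\in\calL(U,V)$. Moreover,
\begin{itemize}
\item[(i)] $A:=\tilde A|_{\ker G}$ generates a $C_0$-semigroup $T$ on $X$;
\item[(ii)] $G$ maps $Z$ onto $V$.
\end{itemize}
\end{assumption}

This includes the setting of \cite{EZZ}, where $\tilde A$ is closed and $Z$ carries the graph norm. For $\lambda\in\rho(A)$, the map $(\lambda-\tilde A,G):Z\to X\times V$ is bijective, hence an isomorphism. Its inverse is $(x,a)\mapsto R(\lambda,A)x+D_\lambda a$, where $D_\lambda$ is the Dirichlet operator \cite{Gr}. Thus
\begin{equation}\label{dec}
w=R(\lambda,A)(\lambda-\tilde A)w+D_\lambda Gw,\qquad w\in Z.
\end{equation}
The symbol $\|D_\lambda\|$ always refers to $\calL(V,X)$. We put
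\[
B:=(\lambda-A_{-1})D_\lambda,\quad C:=\Gamma|_{D(A)},\quad H(\lambda):=\Gamma D_\lambda,\quad \Phi_tv:=\int_0^tT_{-1}(t-s)Bv(s)\dd s .
\]
The operator $B\in\calL(V,X_{-1})$ does not depend on $\lambda$, and $\Phi_tv\in X$ for step functions $v$. We write $\Phi v$ for the function $t\mapsto\Phi_tv$. The closed-loop operator is
\[
\calA:=\tilde A,\qquad D(\calA):=\{w\in Z:\ Gw=\Gamma w\}.
\]

Let $1\le p<\infty$. The operator $B$ is \emph{$L^p$-admissible} if $\Phi_1$ maps $L^p(0,1;V)$ into $X$. In that case $\Phi$ is bounded from $L^p(0,\tau;V)$ to $C([0,\tau];X)$ for every $\tau>0$ \cite{WC}. The operator $C$ is \emph{$L^p$-admissible} if $\|CT(\cdot)x\|_{L^p(0,1;V)}\le c\|x\|$ for $x\in D(A)$. In that case $x\mapsto CT(\cdot)x$ extends to a continuous map $\Psi:X\to L^p_{loc}([0,\infty);V)$, and we set
\[
\psi_\tau:=\|\Psi\|_{\calL(X,L^1(0,\tau;V))}.
\]

\begin{definition}
Let $z_0\in X$ and $u\in L^1(0,\tau;U)$. A \emph{mild solution} of \eqref{sys} on $[0,\tau]$ is a function $z\in C([0,\tau];X)$ such that $Jz$ takes values in $Z$ and
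\[
z=z_0+\tilde AJz,\qquad (G-\Gamma)Jz=KJu .
\]
For $q\in[1,\infty]$, the system is \emph{well-posed for $L^q$-inputs} if for all $\tau>0$, $z_0\in X$ and $u\in L^q(0,\tau;U)$ there is exactly one mild solution, and
\begin{equation}\label{CD}
\sup_{0\le t\le\tau}\|z(t)\|\le c_\tau\big(\|z_0\|+\|u\|_{L^q(0,\tau;U)}\big)
\end{equation}
with $c_\tau$ independent of $z_0$ and $u$.
\end{definition}

For fixed $p\in[1,\infty)$ and $k\ge1$, the sizes of $B$ and $C$ at the time scale $\ell_k$ are
\begin{align*}
\beta_k&:=\sup\big\{\|T(\ell_k)\Phi_{\ell_k}v\|:\ v\text{ a step function},\ \|v\|_{L^p(0,\ell_k;V)}\le1\big\},\\
\gamma_k&:=\sup\big\{\|CT(\cdot)x\|_{L^p(\ell_k,2\ell_k;V)}:\ x\in D(A),\ \|x\|\le1\big\}.
\end{align*}

\begin{assumption}[Dini condition]\label{A2}
For some $p\in[1,\infty)$, all $\beta_k$ and $\gamma_k$ are finite and
\[
\sum_{k\ge1}\beta_k\gamma_k<\infty .
\]
\end{assumption}

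Either of the two sequences may be unbounded. Our main result is the following.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Then
\begin{equation}\label{lim}
\Gamma_\infty:=\lim_{\lambda\to+\infty}\Gamma D_\lambda\quad\text{exists in the norm of }\calL(V).
\end{equation}
If $I-\Gamma_\infty$ is invertible, then the following statements hold.
\begin{itemize}
\item[(a)] $\calA$ generates a $C_0$-semigroup $\calT$ on $X$, and $\|\calT(t)-T(t)\|\to0$ as $t\to0$.
\item[(b)] Let $q\in[p,\infty]$. System \eqref{sys} is well-posed for $L^q$-inputs if $B$ is $L^p$-admissible, or if
\begin{equation}\label{inq}
\sum_{k\ge1}\beta_k\,\ell_k^{1/p-1/q}<\infty .
\end{equation}
When $C\ne0$, condition \eqref{inq} always holds for $q=\infty$.
\item[(c)] With $\calB:=(\lambda-\calA_{-1})D_\lambda(I-H(\lambda))^{-1}$ for large $\lambda$, every mild solution is given by
\begin{equation}\label{voc}
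z(t)=\calT(t)z_0+\int_0^t\calT_{-1}(t-s)\calB Ku(s)\dd s .
\end{equation}
\end{itemize}
\end{theorem}

The proof uses an estimate of the input/output map, the counterpart of \cite[Thm.~2.2]{EZZ}. Let $\calD_\tau$ be the space of all $v\in C^\infty([0,\tau];V)$ that vanish near $0$. For such $v$ we have $\Phi_tv\in Z$ (see Section~\ref{S3}), and we set $(\calF v)(t):=\Gamma\Phi_tv$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Then \eqref{lim} holds, and for $0<\tau\le1$
\begin{equation}\label{IO}
\|\calF v-\Gamma_\infty v\|_{L^p(0,\tau;V)}\le\eta_\tau\|v\|_{L^p(0,\tau;V)}\quad(v\in\calD_\tau),\qquad\lim_{\tau\to0}\eta_\tau=0 .
\end{equation}
If $m\ge0$ and $\tau\le\ell_m$, one can take $\eta_\tau=3M^2\sum_{k>m}\beta_k\gamma_k$.
\end{theorem}

The next two corollaries give ways to verify the Dini condition.

\begin{corollary}\label{C1}
Let $B$ be $L^r$-admissible and $C$ be $L^s$-admissible, where $1\le r<s<\infty$. Then Assumption~\ref{A2} holds with $p=r$. If $I-\Gamma_\infty$ is invertible, then $\calA$ is a generator and \eqref{sys} is well-posed for $L^q$-inputs for all $q\in[r,\infty]$.
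\end{corollary}

For $s>\omega_0(T)$ put
\[
\mathsf c(s):=\sup_{\re\lambda\ge s}\|CR(\lambda,A)\|,\qquad \mathsf d(s):=\sup_{\re\lambda\ge s}\|D_\lambda\| .
\]

\begin{corollary}\label{C2}
Let $X$ and $V$ be Hilbert spaces. Suppose that, for some $\omega>\max\{0,\omega_0(T)\}$, the numbers $\mathsf c(\omega)$ and $\mathsf d(\omega)$ are finite and
\[
\int_\omega^\infty\mathsf c(s)\,\mathsf d(s)\dd s<\infty .
\]
Then Assumption~\ref{A2} holds with $p=2$. If $I-\Gamma_\infty$ is invertible, then $\calA$ is a generator, and \eqref{sys} is well-posed for $L^q$-inputs for every $q\in[2,\infty]$ with $\int_\omega^\infty s^{1/q-1}\mathsf d(s)\dd s<\infty$.
\end{corollary}

Under \eqref{Fav} we can also treat the endpoint $r=s=1$, and we obtain a converse.

\begin{theorem}\label{T3}
Let \eqref{Fav} hold and let $C$ be $L^1$-admissible. Assume one of the following:
\begin{itemize}
\item[(i)] $\psi_\tau\to0$ as $\tau\to0$, which is the case if $C$ is $L^s$-admissible for some $s>1$;
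\item[(ii)] $V$ has no complemented subspace isomorphic to $\ell^1$.
\end{itemize}
Then \eqref{lim} holds, and \eqref{IO} holds with $p=1$. If $I-\Gamma_\infty$ is invertible, then $\calA$ is a generator, \eqref{sys} is well-posed for $L^q$-inputs for all $q\in[1,\infty]$, and \eqref{voc} holds.

Conversely, if $\tilde A$ is closed, $U=V$, $K=I$, and \eqref{sys} is well-posed for $L^1$-inputs, then $I-\Gamma_\infty$ is invertible.
\end{theorem}

\begin{theorem}\label{T4}
There are systems satisfying Assumption~\ref{A1}, with $\tilde A$ closed and $\Gamma D_\lambda\to0$ strongly as $\lambda\to+\infty$, of each of the following kinds.
\begin{itemize}
\item[(a)] $V$ is any prescribed space with a complemented copy of $\ell^1$, \eqref{Fav} holds, $C$ is $L^1$-admissible, and $\calA$ is not a generator. For $V=\ell^1$, the space $X$ is an $L^1$-space and $T$, $D_\lambda$ and $\Gamma$ are positive.
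\item[(b)] Let $1<p<\infty$. Let $(\omega_k)$ be positive and nonincreasing with $\sum_k\omega_k=\infty$, and let $(2^{\alpha k}\omega_k)$ be nondecreasing for some $\alpha<1/p$. Then $X=\ell^p$, $V=\C$, both $B$ and $C$ are $L^p$-admissible, $\beta_k\gamma_k=O(\omega_k)$, and $\calA$ is not a generator. For $p=2$, also $2^k\mathsf c(2^k)\mathsf d(2^k)=O(\omega_k)$.
\item[(c)] $X$ is a Hilbert space, $V=\C$, and Corollary~\ref{C2} shows that $\calA$ is a generator, but there is no $p\in[1,\infty)$ for which both $B$ and $C$ are $L^p$-admissible.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that the hypotheses of \cite[Thm.~2.1]{EZZ} hold with $p>1$. Then Corollary~\ref{C1} with $r=1$ applies, and so does Theorem~\ref{T3}. The weak convergence of $\Gamma D_\lambda$ gives $\Gamma_\infty=0$. Positivity of $\calT$ follows from formula \eqref{res} below and the Neumann series of $(I-H(\lambda))^{-1}$. We thus recover that theorem, with all $q\ge1$ in place of $q\ge p$.

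For $p=1$, the system of Theorem~\ref{T4}(a) with $V=\ell^1$ satisfies all hypotheses of \cite[Thm.~2.1]{EZZ} and violates its conclusion. The proof given there uses $\eta_\tau\to0$, which is established only for $p>1$. The application in \cite[Sect.~5]{EZZ} has $p=1$ and $V=\R^6$, so its well-posedness follows from case (ii) of Theorem~\ref{T3}.
\end{remark}

\section{Preliminaries on mild solutions}\label{S3}

For $w\in X$ and $a\in V$ we have $A_{-1}w+Ba=A_{-1}(w-D_\lambda a)+\lambda D_\lambda a$. Therefore
\begin{equation}\label{dom}
A_{-1}w+Ba\in X\iff w\in Z\text{ and }Gw=a,
\end{equation}
and in that case $A_{-1}w+Ba=\tilde Aw$.

\begin{lemma}\label{L1}
Let $x\in X$, $v\in L^1(0,\tau;V)$ and $z\in C([0,\tau];X)$. Then $z=T(\cdot)x+\Phi v$ if and only if $Jz$ takes values in $Z$, $z=x+\tilde AJz$ and $GJz=Jv$. In that case $Jz\in C([0,\tau];Z)$ and
\begin{equation}\label{Zest}
\|Jz\|_{C([0,\tau];Z)}\le c\big(\|z\|_{C([0,\tau];X)}+\|v\|_{L^1(0,\tau;V)}\big),
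\end{equation}
with $c$ independent of $x$, $v$ and $z$.
\end{lemma}

\begin{proof}
By \eqref{dom}, the second condition means that $z=x+A_{-1}Jz+BJv$. In $X_{-1}$, the only continuous solution of this equation is $T(\cdot)x+\Phi v$ \cite[Prop.~3.1.16]{ABHN}. The last assertion follows from \eqref{dec}.
\end{proof}

Let $v\in\calD_\tau$ and $\mu\in\rho(A)$. For $0\le s\le t\le\tau$, integration by parts gives
\begin{equation}\label{parts}
\Phi_t(\one_{(s,t)}v)=D_\mu v(t)-T(t-s)D_\mu v(s)+\int_s^tT(t-r)D_\mu\big(\mu v(r)-\dot v(r)\big)\dd r .
\end{equation}
Hence $\Phi v\in C([0,\tau];X)$. Since $\Phi v=J\Phi\dot v$, Lemma~\ref{L1} applied to $\dot v$ shows that
\begin{equation}\label{smooth}
\Phi v\in C([0,\tau];Z),\qquad G\Phi v=v,\qquad\tilde A\Phi v=\Phi\dot v .
\end{equation}
When $\calF$ extends boundedly to $L^p(0,\tau;V)$, we denote the extension by $\calF$ as well.

\begin{lemma}\label{L2}
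\begin{itemize}
\item[(a)] Let $C$ be $L^1$-admissible and $x\in X$. Then $\Gamma J(T(\cdot)x)=J\Psi x$. For $\lambda>\max\{0,\omega_0(T)\}$ and $\tau>0$,
\begin{equation}\label{Lap}
\int_0^\infty e^{-\lambda t}\|(\Psi x)(t)\|\dd t\le\psi_\tau\sum_{j\ge0}e^{-\lambda j\tau}\|T(j\tau)\|\,\|x\|,
\end{equation}
and the Laplace transform of $\Psi x$ is $CR(\lambda,A)x$. In particular, $\limsup_{\lambda\to+\infty}\|CR(\lambda,A)\|\le\psi_\tau$.
\item[(b)] Let $\calF$ extend boundedly to $L^p(0,\tau;V)$. If $v\in L^p(0,\tau;V)$ and $\Phi v\in C([0,\tau];X)$, then $\Gamma J\Phi v=J\calF v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x\in D(A)$ the identities are clear, and \eqref{Lap} follows by splitting the integral at the points $j\tau$. The general case follows by density.

(b) Extend $v$ and $\Phi v$ by zero to negative times. Let $v_n:=\rho_n*v$, where $\rho_n\in C_c^\infty(0,1/n)$ is nonnegative with integral $1$. Then $v_n\in\calD_\tau$ and $v_n\to v$ in $L^p$, while $\Phi v_n=\rho_n*\Phi v\to\Phi v$ in $C([0,\tau];X)$. By \eqref{Zest} we may pass to the limit in $\Gamma J\Phi v_n=J\calF v_n$.
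\end{proof}

If $\lambda\in\rho(A)$ and $I-H(\lambda)$ is invertible, then \eqref{dec} shows that $(\lambda-\tilde A,G-\Gamma):Z\to X\times V$ is an isomorphism. In particular, $\lambda\in\rho(\calA)$ and
\begin{equation}\label{res}
R(\lambda,\calA)=R(\lambda,A)+D_\lambda(I-H(\lambda))^{-1}CR(\lambda,A).
\end{equation}
We also recall that a closed operator generates a $C_0$-semigroup if and only if its Cauchy problem has a unique mild solution on $[0,\infty)$ for every initial value \cite[Thm.~3.1.12]{ABHN}. The next proposition reduces well-posedness to local existence.

\begin{proposition}\label{P1}
Suppose that \eqref{lim} holds, that \eqref{IO} holds for some $p\in[1,\infty)$, and that $I-\Gamma_\infty$ is invertible.
\begin{itemize}
\item[(a)] Mild solutions are unique.
\item[(b)] If, for some $\tau>0$ and $u=0$, there is a mild solution on $[0,\tau]$ for every $z_0\in X$, then $\calA$ is a generator and every mild solution satisfies \eqref{voc}.
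\item[(c)] If, for some $\tau>0$, there is a mild solution satisfying \eqref{CD} for all $z_0\in X$ and $u\in L^q(0,\tau;U)$, then \eqref{sys} is well-posed for $L^q$-inputs.
\end{itemize}
\end{proposition}

\begin{proof}
For large $\lambda$ the operator $I-H(\lambda)$ is invertible, so $(\lambda-\tilde A,G-\Gamma)$ is an isomorphism. Hence $\calA$ is closed, $G-\Gamma$ is onto, and $Jz\in C([0,\tau];Z)$ for every mild solution $z$.

Let $z$ be a mild solution with zero data, and put $w:=Jz$ and $v:=Gw=\Gamma w$. Then $v$ is continuous, $w=\tilde AJw$ and $GJw=Jv=\Gamma Jw$. Lemma~\ref{L1} gives $w=\Phi v$, and Lemma~\ref{L2}(b) gives $v=\calF v$. By \eqref{IO}, $I-\calF$ is invertible on $L^p(0,\tau;V)$ for all small $\tau$. So $z$ vanishes on an initial interval whose length does not depend on $z$. Repeating the argument proves (a).

Mild solutions can be shifted and concatenated. This gives (c) and, by the result just recalled, the generation statement in (b). The pair $(\tilde A,G-\Gamma)$ then satisfies Assumption~\ref{A1}, with Dirichlet operator $D_\lambda(I-H(\lambda))^{-1}$. Lemma~\ref{L1} for this pair yields \eqref{voc}.
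\end{proof}

\section{Proof of the main results}\label{S4}

We first record some consequences of Assumption~\ref{A2}. By the semigroup property and the density of step functions, if $v\in L^p$ vanishes outside $(s,s+\ell_k)$, where $s\ge0$, then
\begin{equation}\label{Bk}
\Phi_tv\in X\quad\text{and}\quad\|\Phi_tv\|\le M\beta_k\|v\|_{L^p}\qquad\text{for }s+2\ell_k\le t\le1 .
\end{equation}
Splitting $(0,\ell_k)$ into two halves, we obtain
\begin{equation}\label{dbl}
\beta_k\le2M\beta_{k+1}.
\end{equation}
For a constant input $a\ne0$ we have $\ell_k^{-1}T(\ell_k)\Phi_{\ell_k}a\to Ba\ne0$ in $X_{-1}$. Hence there is $c_0>0$ with
\begin{equation}\label{low}
\beta_k\ge c_0\,\ell_k^{1-1/p}\qquad\text{for all large }k.
\end{equation}
It follows that $\sum_k\ell_k^{1-1/p}\gamma_k<\infty$. By H\"older's inequality on the intervals $(\ell_k,2\ell_k)$, the operator $C$ is $L^1$-admissible and $\psi_\tau\to0$. Lemma~\ref{L2}(a) now gives
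\begin{equation}\label{CR}
\lim_{\lambda\to+\infty}\|CR(\lambda,A)\|=0 .
\end{equation}
Finally, the semigroup property and the density of $D(A)$ give
\begin{equation}\label{Ck}
\|\Psi x\|_{L^p(s,s+\ell_k;V)}\le M\gamma_k\|x\|\qquad\text{for }x\in X,\ \ell_k\le s\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}
Let $\tau\le\ell_m$ and $\delta_m:=\sum_{k>m}\beta_k\gamma_k$. Let $v\in\calD_\tau$, extended by zero outside $[0,\tau]$. For large $\lambda$ put $C_\lambda:=\lambda CR(\lambda,A)\in\calL(X,V)$.

\smallskip
\underline{\bf Step 1.} We show that
\begin{equation}\label{Yos}
\|C_\lambda\Phi v\|_{L^p(0,\tau;V)}\le3M\|\lambda R(\lambda,A)\|\,\delta_m\|v\|_{L^p(0,\tau;V)} .
\end{equation}
Let $E_{k,j}:=[j\ell_k,(j+1)\ell_k)$, and put $s_k(t):=(j-2)\ell_k$ for $t\in E_{k,j}$. For $t\in[0,\tau]$ we have $s_m(t)<0$ and $s_k(t)\uparrow t$. On $E_{k,j}$, the function $s_{k-1}$ is constant and equals $(j-4)\ell_k$ or $(j-5)\ell_k$. Thus $F_{k,j}:=[s_{k-1}(t),s_k(t))$ does not depend on $t\in E_{k,j}$, and it is the union of two or three of the intervals $E_{k,j-3}$, $E_{k,j-4}$, $E_{k,j-5}$.

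Define $w_k(t):=\Phi_t(\one_{F_{k,j}}v)$ for $t\in E_{k,j}\cap[0,\tau]$. By \eqref{parts}, $\Phi_t(\one_{(s,t)}v)\to0$ in $X$ as $s\uparrow t$. Therefore
\[
\Phi_tv=\sum_{k>m}w_k(t)\quad\text{in }X .
\]
If $j\le2$, then $w_k=0$ on $E_{k,j}$. If $j\ge3$, then on $E_{k,j}\cap[0,\tau]$
\[
w_k(t)=T\big(t-(j-1)\ell_k\big)x_{k,j},\qquad x_{k,j}:=\Phi_{(j-1)\ell_k}(\one_{F_{k,j}}v),
\]
and $t-(j-1)\ell_k\in[\ell_k,2\ell_k)$. The definition of $\gamma_k$ and \eqref{Bk} give
\[
\|C_\lambda w_k\|_{L^p(E_{k,j}\cap[0,\tau];V)}\le\gamma_k\|\lambda R(\lambda,A)x_{k,j}\|\le M\|\lambda R(\lambda,A)\|\,\beta_k\gamma_k\sum_{i=3}^5\|v\|_{L^p(E_{k,j-i};V)} .
\]
Taking the $\ell^p$-norm in $j$ and then summing over $k$ proves \eqref{Yos}.

\smallskip
\underline{\bf Step 2.} We let $\lambda\to+\infty$. By \eqref{dec} and \eqref{smooth},
\[
\calF v-H(\lambda)v=C_\lambda\Phi v-CR(\lambda,A)\Phi\dot v ,
\]
and so
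\begin{equation}\label{key}
\|\calF v-H(\lambda)v\|_{L^p}\le3M\|\lambda R(\lambda,A)\|\,\delta_m\|v\|_{L^p}+\|CR(\lambda,A)\|\,\|\Phi\dot v\|_{L^p}.
\end{equation}
Take $v=\varphi(\cdot)a$, where $\varphi\in C_c^\infty(0,\tau)$ is fixed, $\|\varphi\|_{L^p}=1$ and $\|a\|\le1$. By \eqref{parts}, $\|\Phi\dot v\|_{L^p}$ is bounded uniformly in $a$. Since $\limsup_{\lambda\to+\infty}\|\lambda R(\lambda,A)\|\le M$, it follows from \eqref{key} and \eqref{CR} that
\[
\limsup_{\lambda,\mu\to+\infty}\|H(\lambda)-H(\mu)\|\le6M^2\delta_m .
\]
As $m$ is arbitrary, \eqref{lim} holds. Letting $\lambda\to+\infty$ in \eqref{key} for general $v\in\calD_\tau$ gives \eqref{IO}. \qed

\subsection{Proof of Theorem \ref{T1}}
The limit \eqref{lim} exists by Theorem~\ref{T2}. Let $L:=(I-\Gamma_\infty)^{-1}$. Replacing $\Gamma$ by $L(\Gamma-\Gamma_\infty G)$ and $K$ by $LK$ multiplies the equation $(G-\Gamma)z=Ku$ by $L$. This changes neither $\calA$ nor the mild solutions, and it preserves Assumption~\ref{A2}. We may therefore assume that $\Gamma_\infty=0$.

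\smallskip
\underline{\bf Step 1.} We construct a space for the boundary values. Choose positive numbers $\alpha_k\ge\gamma_k$ with $\sum_k\beta_k\alpha_k<\infty$. If \eqref{inq} is assumed, choose $\alpha_k:=\gamma_k+\ell_k^{1/p-1/q}$. Put
\[
g_k:=\sum_{j\ge k}(4M)^{k-j}\alpha_j,\qquad\varepsilon_n:=\sum_{k>n}\beta_kg_k .
\]
By \eqref{dbl}, $\beta_kg_k\le\sum_{j\ge k}2^{k-j}\beta_j\alpha_j$. Since $\beta_k>0$ for large $k$, all $g_k$ are finite. Moreover,
\[
g_k\ge\alpha_k\ge\gamma_k,\qquad g_{k+1}\le4Mg_k,\qquad\lim_{n\to\infty}\varepsilon_n=0 .
\]
Fix $m$ with $68M^3\varepsilon_m\le1/2$, and let $\tau:=\ell_m$. Let $\calM$ be the space of strongly measurable $v:(0,\tau)\to V$ for which
\[
\|v\|_\calM:=\sup\Big\{g_k^{-1}\|v\|_{L^p(s,s+\ell_k;V)}:\ k>m,\ \ell_k\le s\le\tau-\ell_k\Big\}<\infty .
\]
We have $\|v\|_{L^1(0,\tau;V)}\le\sum_{k>m}\ell_k^{1-1/p}g_k\,\|v\|_\calM$, and this series converges by \eqref{low}. So $\calM$ is continuously embedded in $L^1(0,\tau;V)$, and it is complete by Fatou's lemma. By \eqref{Ck},
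\begin{equation}\label{PsiM}
\|\Psi x\|_\calM\le M\|x\|,\qquad x\in X.
\end{equation}

\smallskip
\underline{\bf Step 2.} Let $v\in\calM$. We show that $\Phi v\in C([0,\tau];X)$, and that
\begin{equation}\label{state}
\|\Phi_t(\one_{(s,t)}v)\|\le4M\varepsilon_n\|v\|_\calM\qquad\text{if }0\le s<t\le\tau,\ t-s\le\ell_n,\ n\ge m .
\end{equation}
Consider the dyadic intervals $E\subset(s,t)$ whose distance from $\{s,t\}$ is at least their length $|E|$. The maximal ones partition $(s,t)$, and their lengths are smaller than $\ell_n$. A maximal $E$ has distance less than $3|E|$ from $\{s,t\}$, since otherwise its dyadic parent would qualify. Hence there are at most four maximal intervals of each length.

If $|E|=\ell_k$, then $\|v\|_{L^p(E;V)}\le g_k\|v\|_\calM$, and \eqref{Bk} gives $\|\Phi_t(\one_Ev)\|\le M\beta_kg_k\|v\|_\calM$. Thus $\sum_E\Phi_t(\one_Ev)$ converges absolutely in $X$. Its sum in $X_{-1}$ is $\Phi_t(\one_{(s,t)}v)$, because $v\in L^1$. This proves \eqref{state}. In particular, $\Phi_tv\in X$ for all $t\le\tau$.

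Since $\Phi_tv=T(t-s)\Phi_sv+\Phi_t(\one_{(s,t)}v)$, on every subinterval of length $\ell_n$ the function $\Phi v$ differs from a continuous function by at most $4M\varepsilon_n\|v\|_\calM$. As $\varepsilon_n\to0$, it is continuous.

\smallskip
\underline{\bf Step 3.} We construct $\calF_\calM\in\calL(\calM)$ such that
\begin{equation}\label{FM}
\Gamma J\Phi v=J\calF_\calM v\quad(v\in\calM),\qquad\|\calF_\calM\|\le1/2 .
\end{equation}
Let $v\in\calM$. By Step 2 and Lemma~\ref{L1}, the function $Y:=\Gamma J\Phi v$ is continuous on $[0,\tau]$, and $Y(0)=0$.

Let $k>m$ and $\ell_k\le s\le\tau-\ell_k$. Put $\sigma:=s-\ell_{k+1}$, and let $\tilde v:=v(\sigma+\cdot)$ on $(0,3\ell_{k+1})$. Since $\sigma\ge\ell_{k+1}$, we have $\|\tilde v\|_{L^p}\le3g_{k+1}\|v\|_\calM$. For $\sigma\le t\le s+\ell_k$,
\[
\Phi_tv=T(t-\sigma)\Phi_\sigma v+\Phi_{t-\sigma}\tilde v .
\]
In particular, $\Phi\tilde v$ is continuous in $X$. By Lemma~\ref{L2}, on $[\sigma,s+\ell_k]$ the function $Y$ is a primitive of
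\[
y:=\big(\Psi\Phi_\sigma v+\calF\tilde v\big)(\cdot-\sigma).
\]
For $t\in(s,s+\ell_k)$ we have $t-\sigma\in(\ell_{k+1},3\ell_{k+1})$. We apply \eqref{Ck} to the two halves of this interval, and use \eqref{state} and Theorem~\ref{T2}:
\begin{align*}
\|y\|_{L^p(s,s+\ell_k;V)}&\le2M\gamma_{k+1}\cdot4M\varepsilon_m\|v\|_\calM+3M^2\varepsilon_m\cdot3g_{k+1}\|v\|_\calM\\
&\le17M^2\varepsilon_m\,g_{k+1}\|v\|_\calM\le68M^3\varepsilon_m\,g_k\|v\|_\calM .
\end{align*}
So $Y$ is locally a primitive of its a.e.\ derivative $\dot Y$ on $(0,\tau]$, and $\|\dot Y\|_\calM\le\frac12\|v\|_\calM$. Since $\dot Y\in L^1(0,\tau;V)$ and $Y$ is continuous at $0$, we have $Y=J\dot Y$. Setting $\calF_\calM v:=\dot Y$ gives \eqref{FM}.

\smallskip
\underline{\bf Step 4.} We close the loop. For $z_0\in X$ and $u\in L^1(0,\tau;U)$ with $Ku\in\calM$, set
\[
v:=(I-\calF_\calM)^{-1}(\Psi z_0+Ku),\qquad z:=T(\cdot)z_0+\Phi v .
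\]
By Step 2, $z\in C([0,\tau];X)$. Lemmas~\ref{L1} and \ref{L2}(a) and \eqref{FM} give $z=z_0+\tilde AJz$ and
\[
GJz=Jv=J\Psi z_0+J\calF_\calM v+KJu=\Gamma Jz+KJu .
\]
Thus $z$ is a mild solution. By \eqref{PsiM} and \eqref{state},
\begin{equation}\label{final}
\|z(t)-T(t)z_0\|\le8M\varepsilon_n\big(M\|z_0\|+\|Ku\|_\calM\big),\qquad0\le t\le\ell_n,\ n\ge m .
\end{equation}
Taking $u=0$ and applying Proposition~\ref{P1}, we obtain (a) and (c).

If \eqref{inq} holds, then $g_k\ge\ell_k^{1/p-1/q}$, and H\"older's inequality gives $\|Ku\|_\calM\le\|K\|\,\|u\|_{L^q}$. Well-posedness for $L^q$-inputs follows from \eqref{final} and Proposition~\ref{P1}(c).

Suppose instead that $B$ is $L^p$-admissible, and let $u\in L^p(0,\tau;U)$. By Theorem~\ref{T2}, $\|\calF\|\le1/2$ on $L^p(0,\tau;V)$. By Lemmas~\ref{L1} and \ref{L2}(b), the function $\calT(\cdot)z_0+\Phi(I-\calF)^{-1}Ku$ is a mild solution, and it satisfies \eqref{CD} for every $q\ge p$. Proposition~\ref{P1}(c) applies again.

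Finally, if $Cx\ne0$ for some $x\in D(A)$, then the continuity of $CT(\cdot)x$ gives $\gamma_k\ge c\,\ell_k^{1/p}$ for some $c>0$ and all large $k$. So \eqref{inq} holds for $q=\infty$. \qed

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}
In Corollary~\ref{C1}, take $p=r$. Then $(\beta_k)$ is bounded, and $\gamma_k=O(\ell_k^{1/r-1/s})$ by H\"older's inequality. So Theorem~\ref{T1} applies.

In Corollary~\ref{C2}, take $p=2$. For $x\in D(A)$ and $s\ge\omega$, two applications of Plancherel's theorem give
\begin{align*}
\int_0^\infty\|te^{-st}CT(t)x\|^2\dd t&=\frac1{2\pi}\int_\R\|CR(s+i\xi,A)^2x\|^2\dd\xi\\
&\le\mathsf c(s)^2\int_0^\infty e^{-2st}\|T(t)x\|^2\dd t\le\frac{c\,\mathsf c(s)^2}{s}\|x\|^2,
\end{align*}
with $c$ independent of $s$ and $x$. Hence every $\gamma_k$ is finite, and the choice $s=2^k$ gives $\gamma_k=O(2^{k/2}\mathsf c(2^k))$.

On $D(A^*)$ define $B^*:=D_\omega^*(\omega-A^*)$. Then $B^*R(\bar\lambda,A^*)=D_\lambda^*$, and
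\[
\langle T(\ell_k)\Phi_{\ell_k}v,y\rangle=\int_{\ell_k}^{2\ell_k}\langle v(2\ell_k-t),B^*T(t)^*y\rangle\dd t,\qquad y\in D(A^*).
\]
The same computation for $(B^*,A^*)$ therefore shows that every $\beta_k$ is finite and $\beta_k=O(2^{k/2}\mathsf d(2^k))$. Since $\mathsf c$ and $\mathsf d$ are nonincreasing, the two integral conditions imply Assumption~\ref{A2} and \eqref{inq}, respectively. \qed

\subsection{Proof of Theorem \ref{T3}}
By uniform boundedness, $\kappa_0:=\sup_{\lambda\ge\lambda_0}\|\lambda D_\lambda\|$ is finite. For a step function $v$ we have $\lambda R(\lambda,A)\Phi_tv=\int_0^tT(t-s)\lambda D_\lambda v(s)\dd s$. Letting $\lambda\to+\infty$, we recover the known fact that $B$ is $L^1$-admissible, with
\begin{equation}\label{B1}
\|\Phi_tv\|\le M\kappa_0\|v\|_{L^1(0,t;V)},\qquad t\le1 .
\end{equation}

\smallskip
\underline{\bf Step 1.} We estimate the variation of the step response. Fix $\mu\in\rho(A)$. For a constant input $a\in V$,
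\[
z_a(t):=\Phi_ta=D_\mu a-T(t)D_\mu a+\mu\int_0^tT(s)D_\mu a\dd s .
\]
By Lemma~\ref{L2}(a), $\Gamma Jz_a=JS_a$, where $S_a:=H(\mu)a-\Psi D_\mu a+\mu J\Psi D_\mu a$. By \eqref{Lap}, the map $a\mapsto S_a$ is bounded from $V$ into an exponentially weighted $L^1$-space. For large $\lambda$,
\begin{equation}\label{HS}
\lambda\int_0^\infty e^{-\lambda t}S_a(t)\dd t=H(\mu)a+(\mu-\lambda)CR(\lambda,A)D_\mu a=H(\lambda)a .
\end{equation}
From $z_a(t+h)-z_a(t)=T(t)z_a(h)$ we get $S_a(\cdot+h)-S_a=\Psi z_a(h)$.

For $0<\tau\le1$ and $\varphi\in C_c^1((0,\tau);V')$, define $e_\varphi\in V'$ by
\[
\langle a,e_\varphi\rangle:=\int_0^\tau\langle S_a,\dot\varphi\rangle\dd t=-\lim_{h\downarrow0}\frac1h\int_0^\tau\langle\Psi z_a(h),\varphi\rangle\dd t .
\]
By \eqref{B1},
\begin{equation}\label{ephi}
\|e_\varphi\|\le M\kappa_0\psi_\tau\|\varphi\|_\infty .
\end{equation}
Let $\nu(\tau)$ be the supremum of $\|e_\varphi\|$ over all such $\varphi$ with $\|\varphi\|_\infty\le1$. We claim that $\nu(\tau)\to0$ as $\tau\to0$. In case (i) this follows from \eqref{ephi}.

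In case (ii), suppose that the claim fails. Each $\varphi$ vanishes near $0$, so we can choose inductively functions $\varphi_n$ with disjoint supports, $\|\varphi_n\|_\infty\le1$ and $\inf_n\|e_{\varphi_n}\|>0$. By \eqref{ephi}, the finite sums $\sum_n\theta_ne_{\varphi_n}$ with $|\theta_n|\le1$ are uniformly bounded. Thus $\sum_ne_{\varphi_n}$ is a weakly unconditionally Cauchy series in $V'$ that does not converge. By two theorems of Bessaga and Pe{\l}czy\'nski \cite{BP}, a space with such a series contains a copy of $c_0$, and if $V'$ contains a copy of $c_0$, then $V$ contains a complemented copy of $\ell^1$. This contradicts (ii).

\smallskip
\underline{\bf Step 2.} We prove \eqref{lim}. For $0\le\rho\in C_c(0,\tau)$ with integral $1$, put $Q_\rho a:=\int\rho S_a\dd t$. Testing with $\varphi=J(\rho_1-\rho_2)\,a'$, where $\|a'\|_{V'}\le1$, gives $\|Q_{\rho_1}-Q_{\rho_2}\|\le\nu(\tau)$. Hence $Q_\rho$ converges in norm to some $\Gamma_\infty\in\calL(V)$ as the support of $\rho$ shrinks to $0$, and $\|Q_\rho-\Gamma_\infty\|\le\nu(\tau)$. Lebesgue's differentiation theorem yields
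\begin{equation}\label{Sa}
\|S_a(t)-\Gamma_\infty a\|\le\nu(\tau)\|a\|\qquad\text{for a.e. }t\in(0,\tau).
\end{equation}
The contribution of $(\tau,\infty)$ to \eqref{HS} tends to $0$ uniformly for $\|a\|\le1$. Therefore $\limsup_{\lambda\to+\infty}\|H(\lambda)-\Gamma_\infty\|\le\nu(\tau)$ for every $\tau\le1$, and \eqref{lim} follows.

\smallskip
\underline{\bf Step 3.} We prove \eqref{IO} and well-posedness. Let $0<h<\tau$ and $\chi\in C_c((0,\tau-h);V')$ with $\|\chi\|_\infty\le1$. The function $\varphi(t):=\int_{t-h}^t\chi$ satisfies $\|\varphi\|_\infty\le h$ and $\langle a,e_\varphi\rangle=\int\langle S_a(t)-S_a(t+h),\chi(t)\rangle\dd t$. Taking the supremum over $\chi$ gives
\begin{equation}\label{var}
\int_0^{\tau-h}\|S_a(t+h)-S_a(t)\|\dd t\le h\,\nu(\tau)\|a\| .
\end{equation}
Extend $S_a$ by zero to negative times. If $v=\one_{(s,s+h)}a$ with $0\le s<s+h\le\tau$, then $\Gamma J\Phi v=J\calF_1v$, where $\calF_1v:=S_a(\cdot-s)-S_a(\cdot-s-h)$. By \eqref{Sa} and \eqref{var},
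\[
\|\calF_1v-\Gamma_\infty v\|_{L^1(0,\tau;V)}\le2\nu(\tau)\|v\|_{L^1(0,\tau;V)} .
\]
The identity $\Gamma J\Phi v=J\calF_1v$ defines $\calF_1$ linearly on all step functions. The estimate persists, because the $L^1$-norm is additive over disjoint intervals. By \eqref{B1} and \eqref{Zest}, both the identity and the estimate extend to $L^1(0,\tau;V)$. On $\calD_\tau$ we then have $\calF_1=\calF$, which proves \eqref{IO} with $p=1$.

If $I-\Gamma_\infty$ is invertible, then $I-\calF$ is invertible on $L^1(0,\tau;V)$ for small $\tau$. By Lemmas~\ref{L1} and \ref{L2},
\[
z:=T(\cdot)z_0+\Phi(I-\calF)^{-1}(\Psi z_0+Ku)
\]
is a mild solution, and it satisfies \eqref{CD} for every $q\ge1$. Proposition~\ref{P1} gives the direct assertions.

\smallskip
\underline{\bf Step 4.} We prove the converse. Since $\tilde A$ is closed, the norm of $Z$ is equivalent to the graph norm, and $\calA$ is closed. Well-posedness then implies that $\calA$ is a generator. Constant inputs show that $G-\Gamma$ is onto. Hence, for large $\lambda$, both $G$ and $G-\Gamma$ map $\ker(\lambda-\tilde A)$ bijectively onto $V$, so that $I-H(\lambda)$ is invertible.

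Let $a\in V$ and $w:=D_\lambda(I-H(\lambda))^{-1}a$. Then $e^{\lambda t}w$ is the mild solution with initial value $w$ and input $e^{\lambda t}a$. By \eqref{CD} with $\tau=q=1$,
\[
e^\lambda\|w\|\le c_1\big(\|w\|+\lambda^{-1}e^\lambda\|a\|\big).
\]
So $\|w\|\le2c_1\lambda^{-1}\|a\|$ for large $\lambda$, and
\[
\|(I-H(\lambda))^{-1}a\|=\|Gw\|\le c\,(1+\lambda)\|w\|\le4c\,c_1\|a\| .
\]
Thus $I-\Gamma_\infty$ is a norm limit of operators with uniformly bounded inverses, and is therefore invertible. \qed

\section{Application: ISS of boundary-coupled heat and Schr\"odinger equations}\label{S5}

Let $\Omega:=(0,\pi)^d$ with $d\ge1$, $X:=L^2(\Omega)^2$ and $U=V:=L^2(\partial\Omega)^2$. Let $N\ge0$ be the operator $-\Delta$ with Neumann boundary conditions, and let $\tr:H^1(\Omega)\to L^2(\partial\Omega)$ be the trace. Fix $1\le\kappa<3/2$. The space $\mathcal H^\kappa:=D((I+N)^{\kappa/2})$, with the norm $\|(I+N)^{\kappa/2}f\|$, is continuously embedded in $H^1(\Omega)$. For $b\ge1$ and arbitrary operators $P\in\calL(\mathcal H^\kappa,V)$ and $Q\in\calL(L^2(\partial\Omega),V)$, consider
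\begin{equation}\label{HSsys}
\begin{cases}
\dot z_1=\Delta z_1-bz_1,\qquad\dot z_2=i\Delta z_2-bz_2&\text{in }\Omega,\\
(\partial_\nu z_1,\partial_\nu z_2)=Pz_1+Q\tr z_2+u&\text{on }\partial\Omega .
\end{cases}
\end{equation}
The state space is reflexive, and the uncoupled semigroup is neither positive nor analytic. For $\kappa>1$, the observation operator need not be $L^2$-admissible. For example, let $d\ge2$, let $P$ be an isometry, and test with eigenfunctions of $N$.

Let $Z_0$ be the space of all $f\in H^1(\Omega)$ with $\Delta f\in L^2(\Omega)$ and weak normal derivative $\partial_\nu f\in L^2(\partial\Omega)$, with its natural norm. With $a_1:=1$ and $a_2:=i$, system \eqref{HSsys} is \eqref{sys} for
\[
Z:=Z_0^2,\quad\tilde A:=\operatorname{diag}(a_j\Delta-b),\quad G:=\partial_\nu,\quad\Gamma f:=Pf_1+Q\tr f_2,\quad K:=I .
\]

\begin{proposition}\label{P5}
System \eqref{HSsys} is well-posed for $L^q$-inputs for every $q\in[2,\infty]$.
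\end{proposition}

\begin{proof}
The operator $A=\operatorname{diag}(-a_jN-b)$ is a generator, and $G$ is onto by the Lax--Milgram lemma. The components of the Dirichlet operator are
\[
D_\lambda^j=a_j(\lambda+b+a_jN)^{-1}\tr^* .
\]
Let $f$ be a finite combination of the eigenfunctions of $N$, which are products of cosines, and let $m$ be a bounded function on $[0,\infty)$. The Cauchy--Schwarz inequality on each of the $2d$ faces gives
\begin{equation}\label{trace}
\|\tr m(N)f\|^2\le\frac{4d}\pi\,\sup_{y\ge0}\sum_{n\ge0}|m(n^2+y)|^2\;\|f\|^2 .
\end{equation}
Since $\kappa<3/2$, it follows by duality that $W:=(I+N)^{\kappa/2-1}\tr^*$ is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$. Every $f\in Z_0$ satisfies $f=(I+N)^{-1}(f-\Delta f+\tr^*\partial_\nu f)$. So $Z_0$ is continuously embedded in $\mathcal H^\kappa$, and Assumption~\ref{A1} holds. Moreover,
\[
(I+N)^{\kappa/2}D_\lambda^j=a_j(I+N)(\lambda+b+a_jN)^{-1}W\to0
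\]
strongly as $\lambda\to+\infty$, by the spectral theorem. Hence $\Gamma D_\lambda\to0$ strongly.

Let $\re\lambda\ge s\ge0$ and $\sigma:=s+b\ge1$. For $y\ge0$ we have $|\lambda+b+a_j(n^2+y)|^2\ge\sigma^2+(n^2+\xi)^2$, with a real $\xi$ independent of $n$. An interval of length $\sigma$ contains at most $2\sqrt\sigma$ squares, so $\sum_n(\sigma^2+(n^2+\xi)^2)^{-1}\le c\,\sigma^{-3/2}$ uniformly in $\xi$. Also, $(1+x)^{\kappa/2}(\sigma+x)^{-1}\le\sigma^{\kappa/2-1}$ for $x\ge0$. With \eqref{trace} we obtain
\begin{equation}\label{cd}
\mathsf d(s)\le c_d(s+b)^{-3/4},\qquad\mathsf c(s)\le\|P\|(s+b)^{\kappa/2-1}+c_d\|Q\|(s+b)^{-3/4},
\end{equation}
where $c_d$ depends only on $d$. The product is integrable because $\kappa<3/2$. Corollary~\ref{C2} applies, with $\Gamma_\infty=0$ and every $q\ge2$.
\end{proof}

\begin{theorem}
There is $c_*>0$, depending only on $d$ and $\kappa$, with the following property. If
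\[
\|P\|\,b^{\kappa/2-3/4}+\|Q\|\,b^{-1/2}<c_*,
\]
then \eqref{HSsys} is exponentially ISS. That is, there are $c,\omega>0$ such that
\[
\|z(t)\|\le c\,e^{-\omega t}\|z_0\|+c\,\|u\|_{L^\infty(0,\infty;U)}
\]
for all $t\ge0$, $z_0\in X$ and $u\in L^\infty(0,\infty;U)$.
\end{theorem}

\begin{proof}
By \eqref{cd}, we can choose $c_*$ so that the hypothesis implies $\vartheta:=\int_0^\infty\mathsf c(s)\mathsf d(s)\dd s<1$. We have $H'(\lambda)=-CR(\lambda,A)D_\lambda$, and hence $\|H'(s+i\xi)\|\le\mathsf c(s)\mathsf d(s)$. For fixed $\xi$,
\[
\|H(s+i\xi)\|\le\|H(s)\|+|\xi|\,\mathsf c(s)\mathsf d(s)\to0\qquad(s\to+\infty).
\]
Integration along horizontal lines therefore gives $\|H(\lambda)\|\le\vartheta$ for $\re\lambda\ge0$. By \eqref{res} and \eqref{cd}, the resolvent of $\calA$ exists and is bounded on this half-plane. By the Gearhart--Pr\"uss theorem \cite[Thm.~V.1.11]{EN}, $\calT$ is exponentially stable.

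By Proposition~\ref{P5}, for integers $j\ge0$ and $0\le t\le1$ we have $\|z(j+t)-\calT(t)z(j)\|\le c_1\|u\|_{L^\infty}$. Iterating and summing a geometric series gives the estimate.
\end{proof}

\section{Conclusion}\label{S6}

Under a Dini condition on the product of the input and output norms, the input/output estimate and the existence of $\Gamma_\infty$ are automatic, and invertibility of $I-\Gamma_\infty$ implies generation. No order structure, analyticity or common admissibility exponent is needed. The condition is sharp in the sense of Theorem~\ref{T4}(b), but it is not necessary for an individual system: delay lines, for example, have $\beta_k\gamma_k$ of order one. When \eqref{Fav} holds and $C$ is $L^1$-admissible, Theorem~\ref{T3} covers such systems as well, provided that $V$ has no complemented copy of $\ell^1$.

\appendix
\section{Proof of Theorem \ref{T4}}\label{App}

If $H(\lambda)a=a\ne0$, then $D_\lambda a$ is an eigenvector of $\calA$ for the eigenvalue $\lambda$. If this happens with $\re\lambda$ arbitrarily large, then $\calA$ is not a generator.

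\subsection*{Proof of (a)}
Choose $\iota\in\calL(\ell^1,V)$ and $\pi=(\pi_n)_n\in\calL(V,\ell^1)$ with $\pi\iota=I$; for $V=\ell^1$, take both to be the identity. Let $X:=L^1(0,1;V)$, $Z:=W^{1,1}(0,1;V)$, and
\[
\tilde Af:=-f',\qquad Gf:=f(0),\qquad\Gamma f:=2\iota\big((\pi_nf(1/n))_{n\ge1}\big).
\]
The operator $\Gamma$ is bounded on $Z$, since $|\pi_nf(1/n)|\le\|\pi_nf\|_{L^1}+\|\pi_nf'\|_{L^1}$. The semigroup $T$ is the right shift, and $(D_\lambda a)(x)=e^{-\lambda x}a$. Hence \eqref{Fav} holds. For $f\in D(A)$,
\[
\int_0^1\|CT(t)f\|\dd t\le2\|\iota\|\sum_n\int_0^{1/n}|\pi_nf(x)|\dd x\le2\|\iota\|\,\|\pi\|\,\|f\| .
\]
Finally, $H(\lambda)=\iota\operatorname{diag}(2e^{-\lambda/n})\pi$ tends to $0$ strongly, while $H(n\log2)$ fixes the image under $\iota$ of the $n$-th unit vector. The positivity assertions for $V=\ell^1$ are clear. \qed

\subsection*{Diagonal systems}
Parts (b) and (c) use the following construction. Let $X=\ell^p$ and $A=\operatorname{diag}(\mu_k)$, with $\re\mu_k\le0$ and $\inf_k|\mu_k|>0$. Let $(b_k)$ and $(c_k)$ be sequences with
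\begin{equation}\label{diag}
(b_k)\notin\ell^p,\qquad(b_k/\mu_k)\in\ell^p,\qquad(c_k/\mu_k)\in\ell^{p'},\qquad(b_kc_k/\mu_k)\in\ell^1 .
\end{equation}
Put $w_0:=(-b_k/\mu_k)$ and $Z:=D(A)\oplus\C w_0$, and define
\[
\tilde A(x+aw_0):=Ax,\qquad G(x+aw_0):=a,\qquad\Gamma w:=\sum_kc_kw_k .
\]
Then Assumption~\ref{A1} holds with $V=\C$. The operator $\tilde A$ is closed, being a one-dimensional extension of $A$. We have $B=(b_k)$, $D_\lambda=(b_k/(\lambda-\mu_k))$ and
\[
H(\lambda)=\sum_k\frac{b_kc_k}{\lambda-\mu_k}.
\]
Since $|\lambda-\mu_k|\ge|\mu_k|$ for $\lambda>0$, dominated convergence gives $H(\lambda)\to0$ as $\lambda\to+\infty$.

\subsection*{Proof of (b)}
Split $\{1,2,\dots\}$ into consecutive finite blocks $\Lambda_1,\Lambda_2,\dots$ with $\sum_{k\in\Lambda_n}\omega_k>2$. Put
\[
h_n(\zeta):=\sum_{k\in\Lambda_n}\frac{\omega_k2^k}{\zeta+2^k},\qquad N_n:=\sum_{k\in\Lambda_n}\omega_k2^k .
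\]
Since $h_n(2^n)>1$ and $h_n(+\infty)=0$, there is $\sigma_n>2^n$ with $h_n(\sigma_n)=1$. Choose $0<r_n\le1$ such that $m_n:=\min_{|\zeta-\sigma_n|=r_n}|h_n(\zeta)-1|$ is positive. Then choose real numbers $\xi_n$ inductively, so large that
\[
\xi_n\ge2^nN_n,\qquad|\xi_n-\xi_j|>1+2^jN_j/m_n\quad\text{for all }j\ne n .
\]
For $k\in\Lambda_n$ set
\[
\mu_k:=-2^k+i\xi_n,\qquad b_k:=2^{k/p'},\qquad c_k:=\omega_k2^{k/p}.
\]
Then \eqref{diag} holds and $H(\lambda)=\sum_jh_j(\lambda-i\xi_j)$. On the circle $|\lambda-\sigma_n-i\xi_n|=r_n$,
\[
\sum_{j\ne n}|h_j(\lambda-i\xi_j)|\le\sum_{j\ne n}\frac{N_j}{|\xi_n-\xi_j|-1}<m_n .
\]
By Rouch\'e's theorem, $H$ takes the value $1$ inside this circle. Hence $\calA$ is not a generator.

For $1<r<\infty$, the sequence $\chi_r(l):=2^{l/r}e^{-2^l}$ is summable over $l\in\mathbb Z$. We have
\[
\|CT(\cdot)x\|_{L^p(\ell_j,2\ell_j)}\le\sum_k\chi_p(k-j)\,\omega_k|x_k|,\qquad|(\Phi_1v)_k|\le\sum_{j\ge1}\chi_{p'}(k-j)\,\|v(1-\cdot)\|_{L^p(\ell_j,2\ell_j)} .
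\]
By Young's inequality, $B$ and $C$ are $L^p$-admissible. In particular, $\beta_j=O(1)$. Since $\omega_k\le\omega_j\max\{1,2^{\alpha(j-k)}\}$ and $\alpha<1/p$, the first estimate also gives $\gamma_j=O(\omega_j)$. For $p=2$ we have, in the same way,
\[
\mathsf d(2^j)^2\le\sum_k\frac{2^k}{(2^j+2^k)^2}=O(2^{-j}),\qquad\mathsf c(2^j)^2\le\sum_k\frac{\omega_k^22^k}{(2^j+2^k)^2}=O(\omega_j^22^{-j}).
\]
This proves (b). \qed

\subsection*{Proof of (c)}
Let $\Lambda:=\{j4^m:\ 1\le j\le m\}$ and $X:=\ell^2(\Lambda)\oplus\ell^2(\N)$. On the first summand take the eigenvalues $in$, $n\in\Lambda$, with $b_n=c_n=1$. On the second take the eigenvalues $-2^k$, with $b_k=1$ and $c_k=2^{3k/4}$. Then \eqref{diag} holds with $p=2$.

An interval of length $s\ge2$ contains $O(\log^2s)$ points of $\Lambda$. Indeed, there are $O(\log^2s)$ points $j4^m$ with $4^m\le s$, and all other points are multiples of a single number larger than $s$. Consequently,
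\[
\sup_{\re\lambda\ge s}\sum_{n\in\Lambda}|\lambda-in|^{-2}=O(s^{-2}\log^2s).
\]
Adding the contribution of the second summand, we find $\mathsf d(s)=O(s^{-1}\log s)$ and $\mathsf c(s)=O(s^{-1/4})$. So Corollary~\ref{C2} applies with $\Gamma_\infty=0$.

The $k$-th unit vector of $\ell^2(\N)$ produces an output whose $L^p(0,1)$-norm is of order $2^{k(3/4-1/p)}$. Thus $C$ is not $L^p$-admissible for $p>4/3$. If $B$ is $L^p$-admissible, then by duality
\[
\Big\|\sum_{j=1}^me^{ij4^mt}\Big\|_{L^{p'}(0,2\pi)}\le c\,m^{1/2}\qquad\text{for all }m .
\]
By periodicity, the left-hand side is the norm of $\sum_{j\le m}e^{ijt}$. This sum has modulus at least $m/2$ on $(0,1/m)$, so its norm is at least $m^{1/p}/2$. Hence $p\ge2$, and $B$ and $C$ have no common admissibility exponent. \qed

\end{document}
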